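# ON THE COST OF FINDING A GRID LOCAL MINIMIZER WHEN THE GRID MAY BE CHOSEN FREELY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grid-based methods of Coope and Price may translate, rotate, rescale and shear their grids, but must find a grid local minimizer on each. We show that this freedom does not reduce the worst-case order of the cost. Fix the dimension $n$, and consider smooth functions whose initial level set lies in the unit ball. Finding an exact grid local minimizer of resolution $\varepsilon$, on any grid, takes $\Theta(\varepsilon^{1-n})$ evaluations deterministically ($n\ge2$) and $\Theta(\varepsilon^{-n/2})$ with randomization ($n\ge3$). Here the resolution is the gradient bound certified by the grid. The lower bounds apply to all algorithms, even if derivatives are available and the function is $C^\infty$ with only one stationary point. Nested coordinate grids attain both bounds.

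**Key words.** Grid-based optimization, direct search, positive bases, evaluation complexity, lower bounds.

**AMS subject classifications.** 65K05, 90C56, 90C60

## 1. Introduction

Many direct search methods refine their mesh only after finding a point which is no higher than its neighbours. Pattern search methods [15] look for such points on scalings of a single lattice. Coope and Price [8] showed that convergence survives when each grid has its own position, orientation and shape, and when any finite computation is inserted between grids. They left open which algorithms in this class are best. In this paper that question is examined for the worst-case cost of reaching a fine grid.

Earlier lower bounds are of two kinds. The first concerns local search on a prescribed grid of $N^n$ points. This takes order $N^{n-1}$ evaluations deterministically [3, 13] and, for $n\ge4$, order $N^{n/2}$ with randomization [1, 2, 18]. These bounds do not cover an algorithm which may abandon an awkward grid and choose another.

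The second kind concerns points with $\|\nabla f\|\le\varepsilon$; see [6, 14, 16]. On the unit cube, Ou, Paudice and Wang [14] obtain, up to logarithmic factors, the exponent $2(n-1)/(n+1)$ for deterministic methods when $n\ge4$, and $2n/(n+4)$ for randomized methods when $n\ge6$. Such bounds do not depend on a grid, but their exponents cannot exceed two. Indeed, direct search with sufficient decrease finds such a point in $O(\varepsilon^{-2})$ evaluations [17]. The examples of Audet [4] limit the convergence theory of pattern search, rather than its cost.

We show that the exponents $n-1$ (for $n\ge 2$) and $n/2$ (for $n\ge3$) hold when the grid is entirely at the algorithm's disposal. No bound on the shear is needed, provided fineness is measured by the gradient bound which the grid certifies. The difficult functions are nonconvex and depend on $\varepsilon$, but each has a single, nondegenerate stationary point. The results concern exact grid local minimizers, with no tolerance in the comparison of function values.

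The next section gives a criterion which excludes grid local minimizers on all fine grids at once. Section 3 constructs the test functions, Section 4 proves the lower and upper bounds, and the last section summarizes.

## 2. Grid local minimizers and resolution

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $\mathbf 1=(1,\dots,1)$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n$, which may change from line to line.

A grid in [8] has the form $x_o+hV\mathbb Z^n$, with $V$ nonsingular. It carries a positive basis $\mathcal V_+=VZ$, where $Z$ is a positive basis of integer vectors. A grid point $x$ is a *grid local minimizer* if $f(x+hv)\ge f(x)$ for all $v\in\mathcal V_+$.

Framework A of [8] tries the members of $\mathcal V_+$ cyclically. It may examine finitely many additional grid points at each trial, and it moves whenever a lower point is found. On reaching a grid local minimizer it runs an arbitrary finite process and selects a new grid. The convergence theorem in [8] assumes that $|\det V|\ge\kappa>0$, that the columns of $V$ have norm at most $K$, and that $Z$ comes from a finite list.

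Grids of different shapes can be compared as follows.

**DEFINITION 2.1. Resolution.** *The resolution of a finite set $D\subset\mathbb R^n$ is*
$$\rho(D)=\sup\{\|w\| : 2w^Td\le\|d\|^2\ \ \forall d\in D\}.$$
*A point $x$ is an $\varepsilon$-poll minimizer of $f$ if there is a finite $D$ with $\rho(D)\le\varepsilon$ and $f(x+d)\ge f(x)$ for all $d\in D$.*

The resolution of a grid is $\rho(h\mathcal V_+)=h\rho(\mathcal V_+)$. For $\mathcal V_+=\{\pm e_i\}$ it equals $h\sqrt n/2$. More generally,
$$\rho(hVZ)\le h\,\|V^{-1}\|\,\|V\|^2\rho(Z),\tag{2.1}$$
which is $O(h)$ under the assumptions of [8].

If $\nabla f$ is 1-Lipschitz and $f(x+d)\ge f(x)$ on $D$, then $w=-\nabla f(x)$ satisfies the inequalities in Definition 2.1. Hence $\|\nabla f(x)\|\le\rho(D)$, a form of the standard estimate in [12]. The functions $y\mapsto\frac12\|y-x-w\|^2$ show that this bound is sharp.

Let $\mathcal F$ consist of the functions on $\mathbb R^n$ with 1-Lipschitz gradient and
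$$\{x:f(x)\le f(0)\}\subset B(0,1).$$
Let $\mathcal U\subset\mathcal F$ consist of the $C^\infty$ members which have exactly one stationary point, with a positive definite Hessian there.

Our members of $\mathcal U$ are built from kernels. Put $\psi(t)=e^{-1/t}$ for $t>0$, and $\psi(t)=0$ otherwise. For finite positive measures $\nu_0,\nu_1$ and radii $r_0,r_1\in(0,\frac12]$, define
$$F_i(x)=\int\psi(r_i^2-\|y-x\|^2)\,d\nu_i(y),\qquad S_i(x)=\int\psi'(r_i^2-\|y-x\|^2)\,d\nu_i(y).$$
Let $w_i(x)$ be the mean of $y-x$ under the weights in $S_i(x)$, with $w_i(x)=0$ if $S_i(x)=0$. Set
$$F=F_0+F_1,\qquad S=S_0+S_1,\qquad w=(S_0w_0+S_1w_1)/S.\tag{2.2}$$
Then $F$ is $C^\infty$ with bounded derivatives of each order, and $\nabla F=2Sw$ wherever $S>0$.

**THEOREM 2.2.** *If $S(x)>0$ and $x$ is an $\varepsilon$-poll minimizer of $-F$, then $\|w(x)\|\le\varepsilon$.*

*Proof.* The function $\psi$ is convex on $(-\infty,\frac12]$. Replacing $x$ by $x+d$ increases its argument by $2(y-x)^Td-\|d\|^2$. Therefore
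$$F(x+d)-F(x)\ge S(x)\left(2w(x)^Td-\|d\|^2\right).\tag{2.3}$$
If the left side is nonpositive for all $d\in D$, then $\|w(x)\|\le\rho(D)$. $\square$

Inequality (2.3) is known from the analysis of the mean shift algorithm [7, 10]. Here it allows a lower bound on $\|w\|$ to deal with every choice of grid simultaneously.

## 3. The test functions

As in [16], a long valley is cut into a fixed background, and the minimizer is hidden at its end. The freedom to choose the grid adds two requirements.

- (i) Saddle points must be avoided. Suppose the Hessian at a stationary point has a positive eigenvalue. Then there is a basis $v_1,\dots,v_n$ of directions of positive curvature, and the point is a grid local minimizer for $\{\pm v_i\}$ and all small $h$.
- (ii) A nonzero gradient is not enough. We need $\|w\|$ to be bounded below independently of the length of the valley.

Both are met by making the valley run steadily uphill relative to the background.

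Let $N\ge3$ be odd, $L=N-1$, and $G_n=\{0,\dots,L\}^n$. Direct the edges of this grid by
$$v\to v+\sigma_i(v)e_i,\qquad \sigma_i(v)=(-1)^{v_{i+1}+\dots+v_n}.$$
The last coordinate of a vertex is its *height*, and the vertices of one height form a *layer*. Edges between layers point upwards. Even layers are copies of $G_{n-1}$, and odd layers are copies under the reflection $x\mapsto L\mathbf 1-x$. By induction, $G_n$ has a directed Hamiltonian path from $0$ to $L\mathbf 1$.

**LEMMA 3.1.** *There is a Lipschitz function $\phi\ge0$ on $\mathbb R^n$, with $\phi-\|\cdot\|_1$ bounded, such that*

- (a) *$\phi(x)=\|x+\mathbf 1\|_1$ if all $x_i\le\frac15$;*
- (b) *for each closed axis-parallel cube of side at most $\frac15$ not containing $-\mathbf 1$, some $u\in\{0,\pm1\}^n$ satisfies*
$$u^T\nabla\phi\ge\|\nabla\phi\|_\infty\ge1\tag{3.1}$$
*almost everywhere on the cube; and*
- (c) *if $v\to v+u$ is an edge of $G_n$, then (3.1) holds almost everywhere within $\ell_\infty$ distance $\frac15$ of that edge.*

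*Proof.* Let $J=\bigcup_{j=0}^{L-1}[j+\frac15,j+\frac45]$. Let $\chi$ be continuous, with $\chi(j)=j\bmod2$ for $j=0,\dots,L$. Take it to be linear on each $[j+\frac25,j+\frac35]\subset J$ and locally constant elsewhere. Starting from $\phi_1(t)=|t+1|$, define
$$\phi_i(x,t)=g_i(t)+(1-\chi(t))\,\phi_{i-1}(x)+\chi(t)\,\phi_{i-1}(L\mathbf 1-x),$$
where $g_i(t)=|t+1|+M_i\,|J\cap(-\infty,t]|$ and the last factor is Lebesgue measure.

Inductively, $\phi_i$ is Lipschitz and differs from $\|\cdot\|_1$ by a bounded function. In particular $\phi_{i-1}(x)-\phi_{i-1}(L\mathbf 1-x)$ is bounded. Thus $M_i>0$ can be chosen so that
$$\partial_t\phi_i\ge1+\|\nabla_x\phi_i\|_\infty\quad\text{almost everywhere with }t\in J.\tag{3.2}$$
Put $\phi=\phi_n$. Property (a) is immediate. Properties (b) and (c) are clear in dimension one, and we proceed by induction.

For (b), write the cube as $Q\times I$. If $I\subset J$, take $u=e_i$ and use (3.2). Otherwise $\chi$ is identically $0$ or $1$ on $I$. Then $\phi_i=g_i(t)+\tilde\phi(x)$, where $\tilde\phi$ is $\phi_{i-1}$ or its reflection, with centre $-\mathbf 1$ or $N\mathbf 1$ respectively. Choose $u=(u',u_i)$ as follows.

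- If $Q$ misses the centre, let $u'$ be the vector given by induction, negated in the reflected case. Otherwise put $u'=0$; then $\|\nabla\tilde\phi\|_\infty=1$ by (a).
- If $-1\notin I$, put $u_i=\operatorname{sign}(t+1)$. Otherwise put $u_i=0$; then $|g_i'|=1$.

Both parts vanish only if the cube contains $-\mathbf 1$. In every other case (3.1) follows.

For (c), note that all partial derivatives are $\pm1$ within $\ell_\infty$ distance $\frac15$ of a vertex. Together with (3.2), this settles the edges parallel to $e_i$. Near any other edge, $\phi_i=t+\tilde\phi(x)+\text{constant}$, and the induction hypothesis applies. $\square$

For $W\ge1$ put $\phi_W(x)=W\phi(x/W)$ and $o=-W\mathbf 1$. Given $0<a\le1/(10n)$, call a vector $u\ne0$ *uphill* on a set if
$$u^T\nabla\phi_W\ge a\|u\|\,\|\nabla\phi_W\|$$
almost everywhere on that set.

**DEFINITION 3.2. Admissible curve.** *A $C^2$ curve $\gamma:[0,T]\to\mathbb R^n$, with $T\ge W$, is $a$-admissible if*

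- (a) *$\|\gamma'\|,\|\gamma''\|\le1/a$, and $\|\gamma(s)-\gamma(t)\|\ge a\min\{1,|s-t|\}$ for all $s,t$;*
- (b) *$\gamma(s)=o+s\mathbf 1$ for $s\le W/2$; and*
- (c) *$\gamma'(s)$ is uphill on $B(\gamma(s),a)$ for $s\ge W/2$.*

Admissibility is preserved when $a$ is decreased.

A directed path $0=v_1,\dots,v_T$ in $G_n$ gives a curve as follows. Let $P$ be the polygon with $P(0)=-\mathbf 1$ and $P(k)=v_k$, extended linearly at both ends. Convolve $P$ with a fixed even $C^\infty$ probability density supported in $[-\frac1{20},\frac1{20}]$. The restriction $\gamma$ to $[0,T]$ is the *rounded path*.

**LEMMA 3.3.** *For $W=1$, all rounded paths are $a$-admissible for some $a$ depending only on $n$.*

*Proof.* Condition (b) and the derivative bounds are clear. The vector $\gamma'(s)$ is a convex combination of the directions of at most two consecutive legs of $P$. Each of these legs is within $\ell_\infty$ distance $\frac1{10}$ of $\gamma(s)$. Hence Lemma 3.1(a),(c) gives condition (c).

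If $0\le t-s\le\frac12$, the directions contributing to $\gamma'$ on $[s,t]$ belong to legs at a single vertex $v$ of $G_n$. Each has inner product at least one with $\sigma(v)$, so $\sigma(v)^T(\gamma(t)-\gamma(s))\ge t-s$.

The path repeats no vertex, because $\phi$ increases along edges. Thus $t-s\ge\frac12$ implies $\|P(t)-P(s)\|_\infty\ge\frac14$, and so $\|\gamma(t)-\gamma(s)\|_\infty\ge\frac14-\frac1{10}$. This proves (a). $\square$

For an admissible curve, let $F_\gamma$ be the function (2.2) with
$$r_1=r=a^3/8,\qquad r_0=r/(8n),\qquad d\nu_0=e^{-\lambda\phi_W(y)}\,dy,\qquad\lambda=2n/r_0.$$
The measure $\nu_1$ is the image under $\gamma$ of $Ae^{\mu s}\,ds$, together with a mass $A'$ at $\gamma(T)$. Note that $S_0>0$ everywhere. Parts of the curve farther than $r$ from $x$ do not affect $F_\gamma$ near $x$.

**THEOREM 3.4.** *There are $\mu,A,\rho_0>0$ depending only on $n$ and $a$, and $A'>0$ depending also on a given bound $\bar T$, such that for every $a$-admissible curve with $T\le\bar T$:*

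- (a) *$\|w(x)\|\ge\rho_0$ whenever $\|x-\gamma(T)\|>3r/4$;*
- (b) *$F_\gamma$ has exactly one stationary point, and its Hessian there is negative definite; and*
- (c) *every $x$ with $F_\gamma(x)\ge F_\gamma(o)$ lies within $r$ of the curve.*

*Proof.* The proof has three parts. The first two bound $w_0$ and $w_1$ away from zero, and the third shows that they cannot cancel.

*The background.* Suppose that the unit vector $u$ is uphill on $B(x,r_0)$. Write $z=y-x$ and $X(y)=u+az/(2r_0)$. On this ball $X^T\nabla\phi_W\ge a/2$ almost everywhere, and $\operatorname{div}X=na/(2r_0)$.

The field $\psi(r_0^2-\|z\|^2)e^{-\lambda\phi_W}X$ is Lipschitz with compact support, so its divergence has integral zero. Omitting the argument of $\psi$, we obtain
$$2\int\psi'\,X^Tz\,d\nu_0=\int\psi\,(\operatorname{div}X-\lambda X^T\nabla\phi_W)\,d\nu_0\le-\frac{na}{2r_0}\int\psi\,d\nu_0.$$
Since $\psi(t)=t^2\psi'(t)$, it follows that
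$$u^Tw_0(x)\le-c_0,\qquad c_0=\min_{0\le t\le r_0}\left\{\frac{at^2}{2r_0}+\frac{na}{4r_0}(r_0^2-t^2)^2\right\}>0.\tag{3.3}$$

Let $\delta$ be the distance from $x$ to the curve. If $\delta\ge r$, then $w=w_0$, and the cube of half-side $r_0$ about $x$ misses $o$. Lemma 3.1(b) supplies an uphill vector, so $\|w\|\ge c_0$. For the rest of the proof of (a), assume that $\delta<r$ and $\|x-\gamma(T)\|>3r/4$.

*The curve.* Let $\gamma(s_0)$ be a nearest point to $x$, and put $p=\gamma(s_0)-x$ and $\tau=\gamma'(s_0)$. Then $\|\tau\|\ge a$, and
$$(s-s_0)\,\tau^Tp\ge0\qquad\forall s\in[0,T].\tag{3.4}$$

Consider any $s$ with $\|\gamma(s)-x\|<r$, and put $\Delta=\gamma(s)-\gamma(s_0)$. Admissibility gives $|s-s_0|\le\|\Delta\|/a\le2r/a$. Taylor's theorem and (3.4) then give
$$p^T\Delta\ge-\delta\|\Delta\|^2/(2a^3).$$
Consequently $r^2>\|p+\Delta\|^2\ge\delta^2+\frac12\|\Delta\|^2$. In particular $\|\Delta\|^2\le2r^2$, so $p^T\Delta\ge-\delta r/8$. Averaging over $s$ yields
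$$\|w_1-p\|\le2\sqrt{r(r-\delta)},\qquad p^Tw_1\ge\delta(\delta-r/8).\tag{3.5}$$
Thus $\|w_1\|\ge3r/8$ if $\delta\ge r/2$.

Suppose instead that $\delta<r/2$, and put $\ell=ar/8$. Since $\|\gamma(T)-\gamma(s_0)\|>r/4$, we have $s_0+2\ell<T$. Moreover $\|\gamma(s)-x\|\le3r/4$ on $[s_0+\ell,s_0+2\ell]$. Comparison with this interval shows that the parameters $s<s_0+\ell$ contribute at most the fraction
$$\frac{\psi'(r^2)}{\mu\ell\,\psi'(r^2/4)}$$
of $S_1$. By (3.4) and Taylor's theorem, every other contributing parameter, including $T$ if it contributes, satisfies
$$\frac{\tau^T(\gamma(s)-x)}{\|\tau\|}\ge(s-s_0)\left(a-\frac r{a^2}\right)\ge\frac{a\ell}2.$$
For large $\mu$ we therefore have $\|w_1\|\ge a\ell/4$. In both cases, whatever the values of $A$ and $A'$,
$$\|w_1\|\ge c_1:=a^2r/32.$$

*The combination.* Write $w=(1-\theta)w_1+\theta w_0$, where $\theta=S_0/S$. Put $\theta_0=c_1/(4r)$. If $\theta\le\theta_0$, then
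$$\|w\|\ge c_1-2r\theta\ge c_1/2.$$

Choose $0<\eta\le r/2$ with $2\sqrt{r\eta}\le\theta_0c_0/2$. If $\delta\le r-\eta$, a parameter interval of length $a\eta/2$ is mapped into $B(x,r-\eta/2)$. Hence $S_1/A$ is bounded below in terms of $n$ and $a$. Also $S_0$ is bounded above, because $\phi_W\ge0$. We can therefore choose $A$ so that $\theta\le\theta_0$ whenever $\delta\le r-\eta$.

It remains to treat the case $\theta>\theta_0$, in which $\delta>r-\eta$. We find a unit vector $u$ which is uphill on $B(x,r_0)$ and satisfies $u^Tp\le0$.

If $s_0\ge W/2$, take $u=\tau/\|\tau\|$, using Definition 3.2(c) and (3.4).

If $s_0<W/2$, take $u=(x-o)/\|x-o\|$. Here $x-o=s_0\mathbf 1-p$ and $s_0\mathbf 1^Tp=0$, so $u^Tp\le0$. On $B(x,r_0)$ we have $\phi_W(y)=\|y-o\|_1$. Since $\|x-o\|\ge r/2$,
$$(x-o)^T\nabla\phi_W(y)\ge\|x-o\|-(1+\sqrt n)r_0\ge\tfrac12\|x-o\|$$
almost everywhere on that ball, and $u$ is uphill.

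Now (3.3) and (3.5) give
$$u^Tw\le2\sqrt{r\eta}-\theta_0c_0\le-\theta_0c_0/2.$$
This proves (a), with $\rho_0=\min\{c_0,\,c_1/2,\,\theta_0c_0/2\}$.

Increasing $A$ if necessary ensures $F_1(o)>\sup F_0$, which gives (c).

By (a), all stationary points lie in $B(\gamma(T),3r/4)$. As $A'\to\infty$, the function $F_\gamma/A'$ tends to $\psi(r^2-\|x-\gamma(T)\|^2)$ in the $C^2$ norm, uniformly over curves with $T\le\bar T$. On this ball the limit has a single stationary point, a nondegenerate maximizer. Hence (b) holds for large $A'$. $\square$

All curves used below lie in $B(o,R-1)$, where $R=3\sqrt n\,NW$. Define
$$f_\gamma(x)=-\alpha F_\gamma(o+Rx),\tag{3.6}$$
with $\alpha>0$ small enough to make $\nabla f_\gamma$ 1-Lipschitz for all curves with $T\le\bar T$. Then $f_\gamma\in\mathcal U$. By Theorems 2.2 and 3.4, if $R\varepsilon<\rho_0$, every $\varepsilon$-poll minimizer $x$ of $f_\gamma$ satisfies
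$$\|o+Rx-\gamma(T)\|\le r.\tag{3.7}$$

## 4. Complexity analysis

For the lower bounds, a *query* at $x$ returns $f(x)$ and all derivatives of $f$ at $x$. An algorithm makes adaptive queries anywhere in $\mathbb R^n$ and outputs a point. It *succeeds* if that point is an $\varepsilon$-poll minimizer; it need not exhibit the set $D$. Randomized algorithms are assumed measurable. In both lower bound proofs the output is counted as an extra query, and points are described in the coordinates $o+Rx$.

The deterministic bound uses a game. Its idea is that of the adversaries in [3, 13], but the path must now respect the directions of the edges.

Fix $\beta>0$. Sets $B_0\subset B_1\subset\dots\subset B_q\subset G_i$ are revealed one at a time, subject to
$$q\le\beta N^{i-1},\qquad |B_q|\le\beta N^{i-1}.$$
A token starts at a vertex $v\notin B_0$. In round $k$, after seeing $B_k$, a player moves it along a directed path, possibly of length zero. This path must avoid $B_{k-1}$ and end outside $B_k$.

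Given $\delta>0$, call $v$ *good* for $B_0$ if the player has a strategy which completes every round and maintains the following property. After each round $k\ge0$, all but $\delta N^i$ of the vertices at least as high as $v$ can be reached from the token by directed paths avoiding $B_k$.

**LEMMA 4.1.** *For each $i\ge1$ and $\delta\in(0,1)$ there is $\beta>0$ such that, for all large odd $N$ and all $B_0$ with $|B_0|\le\beta N^{i-1}$, at most $\delta N^i$ vertices are not good.*

*Proof.* For $i=1$ take $\beta=\frac12$. Then $B_0$ is empty and there are no rounds.

For $i>1$ put $\delta'=\delta/20$, and let $\beta'$ be the constant for $i-1$ and $\delta'$. Set
$$b=\beta'N^{i-2},\qquad\beta=\delta'\min\{1,\beta'\}.$$
Call a layer *heavy* if it contains more than $b$ members of the current set $B_k$, and *light* otherwise. At most $\delta'N$ layers ever become heavy.

Each layer, as a copy of $G_{i-1}$, has its own height function. Its *entry* and *exit* consist of the vertices with the lowest and highest $\lceil4\delta'N\rceil$ values of that function. For large $N$ these sets are disjoint, and each has between $4\delta'N^{i-1}$ and $5\delta'N^{i-1}$ members. The exit of a layer is vertically aligned with the entry of every layer of opposite parity.

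Consider a starting vertex $v$ of height at most $L-5\delta'N$ which lies in a light layer, is good within that layer, and is outside its exit. These conditions exclude at most $13\delta'N^i$ vertices. We show that every such $v$ is good.

The player follows the strategy for the current layer until that layer becomes heavy, or its game would exceed $b$ rounds. Suppose this happens in round $k$. The player then selects the lowest higher layer which is light and has opposite parity. Among the exit vertices of the old layer,

- at most $\delta'N^{i-1}$ cannot be reached while avoiding $B_{k-1}$;
- at most $\delta'N^{i-1}$ lie on vertical lines meeting $B_k$; and
- at most $\delta'N^{i-1}$ lie below vertices of the new layer which are not good there for $B_k$.

Some exit vertex has none of these defects. The token moves to it, climbs to the entry of the new layer, and starts a new game in that layer.

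At most $q/b\le\delta'N$ changes of layer are caused by the limit on rounds, and at most $\delta'N$ by heaviness. Each change climbs one layer, plus two for each heavy layer of opposite parity that it skips. Even with one additional change, the total climb is at most $4\delta'N+1\le5\delta'N$. Thus the required layers exist.

To check the reachability property after round $k$, imagine making this additional change while avoiding $B_k$. It leads to a good entry vertex, from which all but $6\delta'N^{i-1}$ vertices of the new layer are reachable. Vertical lines missing $B_k$ then reach all but $7\delta'N^{i-1}$ vertices of every higher layer. The layers from that of $v$ up to, but excluding, the new layer contain at most $5\delta'N^i$ vertices. Since $12\delta'\le\delta$, the vertex $v$ is good. $\square$

**THEOREM 4.2.** *Let $n\ge2$. There is $c>0$ such that, for all sufficiently small $\varepsilon$, every deterministic algorithm making at most $c\varepsilon^{1-n}$ queries fails on some $f\in\mathcal U$.*

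*Proof.* Take $W=1$ and $\bar T=N^n$, where $N$ is the largest odd integer with $R\varepsilon<\rho_0$. Then $N$ has order $1/\varepsilon$. Apply Lemma 4.1 with $i=n$, $\delta=\frac12$ and $B_0=\emptyset$. Move the token from $0$ to a good vertex along the Hamiltonian path.

Let $B_k$ contain the vertices within $\ell_\infty$ distance $2$ of any of the first $k$ queries. Then $|B_k|\le5^nk$, so the limits of the game are respected if $c$ is small. On receiving query $k$, play round $k$. Answer using $f_{\gamma_k}$, where $\gamma_k:[0,T_k]\to\mathbb R^n$ is the rounded path travelled so far.

Every later curve agrees with $\gamma_k$ for $s\le T_k-\frac1{20}$. The remaining parts of both curves, including their ends, lie within $\ell_\infty$ distance $1$ of vertices outside $B_k$. They are therefore farther than $r$ from query $k$. It follows that the function belonging to the final curve agrees with every answer.

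The end of that curve is a vertex farther than $2$ from the output. By (3.7), the algorithm fails. $\square$

The randomized bound uses a thin random curve which follows a magnified Hamiltonian path. A folded path serves as a similar clock in [18]. The perturbation on many scales follows the unpredictable paths of [5, 11], which were applied to optimization in [6]. The comparison of two paths with a common beginning goes back to [1], and is used as a coupling in [14].

**THEOREM 4.3.** *Let $n\ge3$. For all sufficiently small $\varepsilon$ there is a probability distribution on $\mathcal U$ under which every randomized algorithm making at most $q$ queries succeeds with probability at most $C(q+1)\varepsilon^{n/2}$.*

*Proof.* The proof is in two parts. The random curves are constructed first, and the probability of finding their ends is then estimated.

Put $W=N^{n/(n-2)}$ and $T=\bar T=WN^n$, so that
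$$T=W^{n-1}=(NW)^{n/2}.\tag{4.1}$$
Let $\Gamma_1$ be the rounded Hamiltonian path, and put $\Gamma(s)=W\Gamma_1(s/W)$. By its construction and Lemma 3.3,
$$c\le\|\Gamma'\|\le C,\qquad\|\Gamma''\|\le C/W,\qquad\|\Gamma'''\|\le C/W^2,$$
and $\|\Gamma(s)-\Gamma(t)\|\ge c\min\{W,|s-t|\}$. Let $\Pi(s)$ be the orthogonal projection onto $\Gamma'(s)^\perp$.

Fix a $C^\infty$ function $\zeta$ which equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. Define
$$\xi(s)=\sum_{\ell,k}2^{3\ell/4}\,\zeta(2^{-\ell}s-k)\,U_{\ell k},\qquad\gamma(s)=\Gamma(s)+\omega\,\Pi(s)\xi(s).$$
The sum is over integers $\ell\ge0$ and $k$ with $2^{3\ell/4}\le W$ and $W\le2^\ell(k-1)\le T$. The vectors $U_{\ell k}$ are independent and uniform in $B(0,1)$, and $\omega>0$ is a small constant depending only on $n$.

At most three terms for each $\ell$ are nonzero at any $s$. Hence $\|\xi\|\le CW$, and the first two derivatives of $\xi$ and of $\Pi\xi$ are bounded by $C$. Also $\xi=0$ on $[0,W]$.

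Any two curves $\gamma,\tilde\gamma$ of this family, possibly equal, satisfy
$$\|\tilde\gamma(t)-\gamma(s)\|\ge c\min\{W,|t-s|\}.\tag{4.2}$$
To see this, suppose that $0\le t-s\le c_2W$, with $c_2$ small. Then
$$\begin{aligned}\Gamma'(s)^T(\tilde\gamma(t)-\gamma(s))&=\Gamma'(s)^T(\Gamma(t)-\Gamma(s))+\omega(\Gamma'(s)-\Gamma'(t))^T\Pi(t)\tilde\xi(t)\\&\ge(c-Cc_2-C\omega)(t-s).\end{aligned}$$
For $t-s>c_2W$, (4.2) follows from the corresponding bound for $\Gamma$, once $\omega$ is small relative to $c_2$.

For $s\ge W/2$, the vector $\Gamma'(s)$ is uphill, with the constant of Lemma 3.3, on a ball of radius $cW$ about $\Gamma(s)$. Moreover $\|\gamma-\Gamma\|\le C\omega W$ and $\|\gamma'-\Gamma'\|\le C\omega$. Thus, for small $\omega$, all these curves lie in $B(o,R-1)$ and are $a$-admissible for some $a$ depending only on $n$. We take $a$ no larger than the constant in (4.2). Let $N$ be the largest odd integer with $R\varepsilon<\rho_0$, and use the distribution of $f_\gamma$.

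For the second part, choose $j$ uniformly in $[W,T]$, independently of the vectors $U_{\ell k}$. Obtain $\tilde\gamma$ from $\gamma$ by redrawing every $U_{\ell k}$ with $2^\ell(k-1)\ge j$. The two curves agree on $[0,j]$ and are exchangeable given $j$. Call their restrictions to $[j,T]$ their *tails*. We claim that, for every fixed $x$ and every value of the original vectors,
$$\Pr\{\text{the tail of }\tilde\gamma\text{ meets }B(x,r)\}\le C/T.\tag{4.3}$$

There is nothing to prove unless some curve of the family meets $B(x,r)$. Fix a parameter $t$ at which one does. By (4.2), any curve of the family can meet the ball only at parameters within $1$ of $t$. The event in (4.3) therefore requires $j\le t+1$ and $\|\tilde\gamma(t)-x\|\le C$.

If $t-j\ge2$, take the largest available $\ell$ with $2^{\ell+1}\le t-j$, and put $k=\lfloor2^{-\ell}t\rfloor$. The vector $U_{\ell k}$ has been redrawn, and it enters $\tilde\gamma(t)$ with coefficient $\omega2^{3\ell/4}\Pi(t)$. Its projection has bounded density in a space of dimension $n-1$. Conditioning on $j$ and all the other vectors bounds the probability by
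$$C\,2^{-3\ell(n-1)/4}\le C\left((t-j)^{-3(n-1)/4}+W^{1-n}\right).$$
Since $n\ge3$, the first term is integrable over $t-j\ge2$. The values of $j$ in $[t-2,t+1]$ have probability at most $C/T$. Averaging over $j$ and using (4.1) proves (4.3).

Now fix the random choices of the algorithm, and run it on both $f_\gamma$ and $f_{\tilde\gamma}$. The runs coincide up to and including the first query within $r$ of either tail. If the first run succeeds, such a query exists by (3.7). In that case one of the runs queries a point within $r$ of the *other* curve's tail.

The queries of the first run depend only on $\gamma$. By (4.3) and exchangeability, the probability of success is at most $2C(q+1)/T$. Finally, (4.1) shows that $T$ has order $\varepsilon^{-n/2}$. $\square$

The matching upper bounds come from placing two known local search procedures, those of Llewellyn, Tovey and Trick [13] and of Aldous [2], inside Framework A.

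**THEOREM 4.4.** *Let $n\ge2$ and $0<\varepsilon<1$. There are algorithms conforming to Framework A, with grids $2^{-m}\mathbb Z^n$ and positive basis $\{\pm e_i\}$, which find a grid local minimizer of resolution at most $\varepsilon$ for every $f\in\mathcal F$ using*

- (a) *at most $C\varepsilon^{1-n}$ function values, deterministically; or*
- (b) *at most $C\varepsilon^{-n/2}$ function values in expectation.*

*Proof.* Start at $0$ and use no process between grids. On the grid with mesh size $h$, let $Q$ initially be the set of grid points in $[-1,1]^n$. Let $z$ denote the lowest known point, changed only on strict decrease. The additional evaluations described below are made during the first trial on that grid.

For (a), maintain the property that $z\in Q$ and no grid point adjacent to $Q$ from outside is lower than $z$. This holds initially because $f\in\mathcal F$. Evaluate $f$ on a middle slice of $Q$ perpendicular to a longest side, and update $z$. If $z$ is in the slice, evaluate its neighbours and stop if none is lower; if one is lower, update $z$ again. Unless the procedure has stopped, $z$ now lies in $Q$ on one side of the slice, and that side replaces $Q$.

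The longest side is halved at least once in every $n$ steps. A grid local minimizer is therefore found after $O(h^{1-n})$ evaluations, and the framework confirms it with $2n$ more.

For (b), evaluate $f$ at $M=\lceil|Q|^{1/2}\rceil$ independent uniform points of $Q$. The expected number of points of $Q$ strictly lower than all of these is at most $|Q|/(M+1)$. Continue with the ordinary cyclic trials. Each move costs at most $2n$ evaluations and visits a new one of these lower points. The expected cost on this grid is $O(h^{-n/2})$.

In both cases, sum over $h=2^{-m}$ until $h\sqrt n/2\le\varepsilon$. $\square$

The lower bounds can also be read in terms of the mesh size. Consider any algorithm conforming to Framework A, with $K$, $\kappa$ and the list of bases $Z$ fixed. By (2.1), completing its search on a grid of mesh size at most $h$ produces an $O(h)$-poll minimizer. In the worst case over $\mathcal U$, the total cost up to that point is $\Omega(h^{1-n})$ evaluations if the algorithm is deterministic. If it is randomized and $n\ge3$, Theorem 4.3 and Markov's inequality give $\Omega(h^{-n/2})$ in expectation.

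These statements hold whatever models or quasi-Newton steps are used. They also cover Framework B of [8], which completes each grid in the same way.

The theorems do not say that small gradients are this expensive to find. The factor $\alpha$ in (3.6) is very small, and so are the gradients of the test functions. The cost comes from insisting that no neighbour be lower at all. Frame-based methods [9] and sufficient decrease methods [12, 17] relax this requirement, and are not subject to these bounds.

## 5. Summary

In fixed dimension, and for smooth functions whose initial level set lies in the unit ball, the worst-case cost of an exact grid local minimizer of resolution $\varepsilon$ has been determined up to constant factors. It is $\Theta(\varepsilon^{1-n})$ for deterministic methods when $n\ge2$, and $\Theta(\varepsilon^{-n/2})$ for randomized methods when $n\ge3$. Translating, rotating, rescaling or shearing the grids does not change these orders, even if derivatives are supplied and the stationary point is known to be unique.

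The randomized order for $n=2$ is not determined here. Nor is the way in which the cost falls when a small tolerance is allowed in the comparisons.
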